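# One Positive Label Is Not Always Sufficient: Exact Conditions for Consistency with an Unknown Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-positive multi-label learning (SPMLL), an annotator reports one relevant label per example. Liu et al. (2023) proposed a learnability condition for classes of finite Natarajan dimension: each relevant label is reported with probability at least some $\tau>0$. We determine how far this condition extends when the annotator and $\tau$ are unknown and the goal is consistency in Hamming risk. We assume finitely many labels, a separable hypothesis class on a standard Borel space, and a deterministic target that the class approximates arbitrarily well. A consistent learner then exists if and only if the class avoids a combinatorial configuration that we call a *full mask*. If the reporting probabilities are only pointwise positive, the exact obstruction is a strictly more general configuration, a *mask*. In particular, with two or more labels, no learner is consistent for all measurable targets under $\tau>0$. Universal consistency returns given a known lower bound on $\tau$, the mean number of relevant labels, or a second independent annotation on an unbounded number of examples.

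## 1. Introduction

SPMLL asks for a predictor of all relevant labels from data that show one of them per instance (Cole et al., 2021). Its characteristic failure is collapse to the classifier that declares every label relevant, which no observation contradicts. Pseudo-label methods try to prevent collapse by filling in the missing labels before training.

Liu et al. (2023) studied when such methods can succeed. Their Theorem 4.2 asserts learnability when the Natarajan dimension is finite and the *minimum positive label sampling probability* $\tau$ is non-zero, for a learner that is not told $\tau$. Their informal description of the condition asks for less: each relevant label should have some chance of being reported. Two improvements suggest themselves. If only consistency is wanted, can the dimension assumption be removed, as it can under full supervision? And can $\tau>0$ be replaced by pointwise positivity?

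Both answers are negative in general, and we locate both boundaries exactly. The difficulty is that a rarely reported label has two explanations. It may be relevant throughout a region and seldom chosen, or relevant on a small, finely scattered subset. For finitely many labels and deterministic targets, we prove the following.

- **Two characterizations.** For separable classes with zero approximation error, consistency is achievable under an unknown $\tau>0$ exactly when there is no full mask. Under pointwise positivity, it is achievable exactly when there is no mask. The two conditions differ. Pseudo-label methods attain both boundaries, and the lower bounds apply to all learners.
- **Unavoidable collapse.** Take uniform instances in $[0,1)$ and at least two labels. Suppose a learner is consistent for the all-positive target whenever $\tau>0$. Then on a Baire-generic target it collapses along an infinite sequence of sample sizes, even with the uniform annotator.
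- **Remedies.** Each of three kinds of side information makes every measurable target learnable.

## 2. Related Work

The closest work is Liu et al. (2023). We study their condition without relying on their theorem. Read literally, that theorem permits all-ones pseudo-labels, which carry no information, so the generator has to be chosen with care. Xu et al. (2022) derive a risk estimator for SPMLL that involves estimated soft labels. Cohen et al. (2024) learn finite classes of set-valued functions from a uniformly sampled positive label. Hanneke et al. (2026) study PAC learning when the learner need only output one correct label.

For positive-unlabeled data, finite-sample guarantees are known for VC classes (Simon, 2014; Coudray et al., 2023; Mansouri & Ben-David, 2025). Blanchard et al. (2010) obtain nonparametric consistency when the labeled examples are an unbiased sample of their class. Our lower bound shows that this does not extend to unknown instance-dependent labeling probabilities, even when they are bounded away from zero. We know of no earlier characterization of consistency in this setting.

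Several of our tools are classical. Topological criteria for consistent procedures, and the device of selecting the first surviving test in a list, appear in Le Cam & Schwartz (1960) and Dembo & Peres (1994). Random labelings of many small cells underlie slow-rate theorems such as Devroye (1982). Almost-everywhere shattering comes from Talagrand (1987). Masks refine the Boolean $\sigma$-independent sequences by which van Handel (2013) characterizes universal Glivenko–Cantelli classes. The alternating chains in Appendix A.6 are inspired by ranks of Baire class one functions (Kechris & Louveau, 1990).

## 3. Preliminaries

### 3.1. Multi-Label Learning

Let $\mathcal X$ be a standard Borel space, for example $\mathbb R^q$, and let $[c]=\{1,\dots,c\}$. A classifier is a Borel map from $\mathcal X$ to subsets of $[c]$. For an instance distribution $\mu$ and a target $y$ with nonempty values, define the Hamming distance, the risk and the mean label cardinality by

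$$
d(h,h')=\frac1c\int|h(x)\triangle h'(x)|\,d\mu,\qquad \mathcal R(h)=d(h,y),\qquad \kappa=\int|y(x)|\,d\mu .
$$

A class $\mathcal H$ is *separable* if it has a countable subclass $\mathcal H_0$ that produces the same labelings of every finite set. Countable classes are separable, and so is the class of all Borel classifiers.

Following Bousquet et al. (2021), we call $(\mu,y)$ *realizable* if $\inf_{h\in\mathcal H}\mathcal R(h)=0$. The target may thus be a limit of hypotheses, and our lower bounds for general classes use this freedom.

### 3.2. Single-Positive Multi-Label Learning

An *annotator* is a Borel probability vector $p(x)=(p_1(x),\dots,p_c(x))$ that satisfies *pointwise positivity*:

$$
p_j(x)>0\iff j\in y(x)\qquad\text{for }\mu\text{-a.e. }x. \tag{1}
$$

A *problem* is a triple $(\mu,y,p)$. The data are i.i.d. pairs $(x_i,\gamma_i)$ with $x_i\sim\mu$ and $\gamma_i\sim p(x_i)$. The minimum positive label sampling probability is

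$$
\tau=\operatorname*{ess\,inf}_x\ \min_{j\in y(x)}p_j(x).
$$

It can be zero even though (1) holds.

A *learner* is a sequence of measurable, possibly randomized rules that map $n$ examples to a classifier $\hat h_n$, not necessarily in $\mathcal H$. It is *consistent* on a problem if $\mathbb E\mathcal R(\hat h_n)\to0$. A *generator* maps the $n$ examples to pseudo-label sets $l_1,\dots,l_n$. It *recovers the labels* if $\frac1n\sum_i|l_i\triangle y(x_i)|\to0$ almost surely.

### 3.3. Masks

**Definition 3.1.** Let $A_1,\dots,A_r,B_1,\dots,B_r$ be nonempty label sets with

$$
A_i\subseteq B_i\subseteq A_1\cup\dots\cup A_r\quad\text{for all }i,\qquad A_1\ne B_1. \tag{2}
$$

They form a *mask* of $\mathcal H$ if there are $h_m,g_m\in\mathcal H$, $m\in\mathbb N$, such that for every $\omega\in[r]^{\mathbb N}$ some $x\in\mathcal X$ satisfies

$$
h_m(x)=A_{\omega_m}\quad\text{and}\quad g_m(x)=B_{\omega_m}\qquad\text{for all }m .
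$$

The mask is *full* if every $B_i$ equals $A_1\cup\dots\cup A_r$.

Informally, on some part of the domain the class can arrange the sets $A_i$ arbitrarily. It can also enlarge each arrangement, using only labels that a fine mixture of the $A_i$ could have produced.

## 4. Exact Conditions for SPMLL

### 4.1. Non-Zero Minimum Sampling Probability Condition

**Theorem 4.1.** *For a separable class $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ has no full mask.*
2. *One generator recovers the labels on every realizable problem with $\tau>0$.*
3. *One learner is consistent on every realizable problem with $\tau>0$.*

Appendix A.1 proves $3\Rightarrow1$, Appendix A.2 proves $2\Rightarrow3$, and Appendix A.4 proves $1\Rightarrow2$. The lower bound uses a single fixed $\mu$, so unlabeled data cannot help.

For unrestricted targets, the failure takes the form of collapse. A *step function* on $[0,1)$ will mean a function that is constant on each of finitely many dyadic intervals partitioning $[0,1)$.

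**Theorem 4.2.** *Let $c\ge2$ and let $\mu$ be uniform on $[0,1)$. Suppose a learner is consistent for the target $h_{\rm all}\equiv[c]$ under every step-function annotator. Then for a dense $G_\delta$ set of targets $y$ in the metric $d$, under the annotator that is uniform on $y(x)$,*

$$
\liminf_n\mathbb E\,d(\hat h_n,h_{\rm all})=0,\qquad\text{and hence}\qquad \limsup_n\mathbb E\mathcal R(\hat h_n)\ge1-\kappa/c .
$$

See Appendix A.1 for the proof. Each problem in the hypothesis has $\tau>0$, and each problem in the conclusion has $\tau\ge1/c$. Tolerating every positive $\tau$ therefore forces failure under the standard uniform annotator.

### 4.2. Pointwise Positivity Condition

**Theorem 4.3.** *For a separable class $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ has no mask.*
2. *One generator recovers the labels on every realizable problem, including those with $\tau=0$.*
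3. *One learner is consistent on every realizable problem, including those with $\tau=0$.*

Appendices A.1 and A.2 again give $3\Rightarrow1$ and $2\Rightarrow3$. Appendix A.6 proves $1\Rightarrow2$.

## 5. The Pseudo-Label Approach

Fix nested Borel partitions $\mathcal P_m$ of $\mathcal X$, with at most $m$ cells, that together generate the Borel sets. At sample size $n$ we use $m=\lceil n^{1/4}\rceil$. Write $P_n$ for empirical frequency.

The method for Theorem 4.1 chooses the labeling that explains the data with the largest sampling probability.

> **Algorithm 1**
>
> **Input:** the sample and an enumeration of $\mathcal H_0$.
>
> 1. For $k\in\mathbb N$, call $h\in\mathcal H_0$ *$k$-admissible* if $\gamma_i\in h(x_i)$ for all $i$ and, for all $Q\in\mathcal P_m$ and $j\in[c]$,
> $$P_n(x\in Q,\ j\in h(x))\le k\,P_n(x\in Q,\ \gamma=j)+n^{-1/3}. \tag{3}$$
> 2. Take the least $k$ that has an admissible hypothesis, and the first such $h$. Set $l_i=h(x_i)$. If there is no such $k$, set $l_i=\{\gamma_i\}$.
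>
> **Output:** the classifier that predicts each label by a majority vote of the pseudo-labels in each cell.

When $\tau=0$, the true labeling may fail (3) for every fixed $k$. The method for Theorem 4.3 instead estimates $\kappa$ and then applies part (ii) below.

**Proposition 5.1.** *In each of the following settings, one learner is consistent on all problems, with no restriction on the Borel target.*

*(i) A number $\tau_0$ with $0<\tau_0\le\tau$ is given.*

*(ii) The value of $\kappa$, or an estimate converging to it almost surely, is given. In this case a generator also recovers the labels.*

*(iii) The first $k_n$ examples each carry a second independent draw from $p(x_i)$, where $k_n\to\infty$ arbitrarily slowly.*

Appendix A.5 contains the proof. Parts (ii) and (iii) allow $\tau=0$. Theorem 4.2 and part (ii) show that the expected number of positives, which Cole et al. (2021) supply to their regularizer, changes what can be learned.

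## 6. Examples

**Classes without masks.** A mask contains two different sets $A_i\neq A_{i'}$. Choose $N$ sequences $\omega$ whose first $2^N$ coordinates list all patterns in $\{i,i'\}^N$. The corresponding points are Natarajan-shattered. So classes of finite Natarajan dimension have no mask, and in the separable case pointwise positivity suffices for consistency. Classes whose label sets are pairwise incomparable also have no mask, however large they are.

**One hypothesis can destroy learnability.** The class of all Borel maps $[0,1]\to\{\{1\},\{2\}\}$ has no mask. Adding the constant $\{1,2\}$ creates a full mask: let $g_m$ be this constant and let $h_m$ read the $m$-th digit of a point in the Cantor set. The same full mask occurs for thresholded one-hidden-layer ReLU networks of unbounded width.

**The two conditions differ.** On $[0,1]$, take all Borel maps into $\{\{1\},\{2,3\}\}$ together with all Borel maps into $\{\{1,2\},\{2,3\}\}$. This class has the mask

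$$
(A_1,A_2)=(\{1\},\{2,3\}),\qquad (B_1,B_2)=(\{1,2\},\{2,3\}).
$$

In any mask, the $A_i$ are values of the single hypothesis $h_1$ and are not all equal. Their union is therefore $\{1,2,3\}$, which no hypothesis outputs, so there is no full mask. This class is learnable under an unknown $\tau>0$ but not under pointwise positivity.

**Positive-unlabeled learning.** Suppose all values lie in $\{\{1\},\{1,2\}\}$. Then every mask is full. A mask exists exactly when the sets $\{x:2\in h(x)\}$ include a Boolean $\sigma$-independent sequence, meaning one for which every infinite membership pattern occurs. For separable classes on standard Borel spaces, the absence of such a sequence is equivalent to the universal Glivenko–Cantelli property (van Handel, 2013). In this case, a uniform law of large numbers under every distribution is necessary and sufficient for learning.

## 7. Conclusion

For separable classes and realizable problems, full masks determine when an unknown $\tau>0$ permits consistent SPMLL. Masks determine when pointwise positivity does. Neither condition suffices for all measurable targets. These results concern consistency, and we make no claim about convergence rates or running time.

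## A. Appendix

### A.1. Proof of Theorem 4.2 and of Necessity in Theorems 4.1 and 4.3

Fix sets satisfying (2), and first let $\mu$ be uniform on $[0,1)$. For Borel $a:[0,1)\to[r]$, write $A_a$ and $B_a$ for the maps $x\mapsto A_{a(x)}$ and $x\mapsto B_{a(x)}$.

Let $\mathcal T$ be the space of pairs $(a,p)$, modulo null sets, in which $p(x)$ is a probability vector vanishing outside $A_{a(x)}$. Give it the metric $\mu(a\ne a')+\int\|p-p'\|_1d\mu$. Let $\mathcal T_u$ be the closed subspace in which $p(x)$ is uniform on $A_{a(x)}$. Both spaces are complete, and pairs of step functions are dense in each.

For a given learner, put $F_n(a,p)=\mathbb E\,d(\hat h_n,B_a)$, where the reported labels are drawn from $p$.

**Lemma A.1.** *Suppose the learner is consistent on every problem with target $B_a$ in which $a$ and the annotator are step functions. Then $\liminf_nF_n=0$ on a dense $G_\delta$ subset of $\mathcal T$. If every $B_i$ equals $A_1\cup\dots\cup A_r$, the same holds in $\mathcal T_u$.*

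*Proof.* Coupling the samples shows that $F_n$ is $(n+1)$-Lipschitz. Hence

$$
O_k=\{F_n<1/k\text{ for some }n\ge k\}
$$

is open. By Baire's theorem, it suffices to show that each $O_k$ is dense.

Fix a step pair $(a,p)$ and $0<\delta<1/(12k)$. Define a random *replacement* of the value $(a(x),p(x))$ as follows.

- In $\mathcal T$, draw $j$ uniformly from $B_{a(x)}$. Use the least $i$ with $j\in A_i$, which exists by (2), together with the point mass at $j$.
- In $\mathcal T_u$, draw $i$ uniformly from $[r]$. Use $i$ together with the uniform distribution on $A_i$.

Let $q(x)$ be the expected probability vector when the replacement is made with probability $\delta$. In both cases $q$ is a step function with support exactly $B_{a(x)}$. By hypothesis, for some $n\ge k$ the expected risk on $(\mu,B_a,q)$ is below $1/(12k)$.

Split $[0,1)$ into $N$ equal dyadic intervals on which $(a,p)$ is constant, with $n^2/N<1/(12k)$. Independently on each interval, make one replacement with probability $\delta$. Call the result $(a',p')$.

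With probability at least $1-n^2/N$, the $n$ instances lie in distinct intervals. Given such instances, and averaging over $(a',p')$, the reported labels are independent with laws $q(x_i)$. Also $\mathbb E\,d(B_a,B_{a'})\le\delta$. Therefore

$$
\mathbb EF_n(a',p')\le\frac1{12k}+\frac{n^2}N+\delta\le\frac1{4k}.
$$

The expected distance from $(a',p')$ to $(a,p)$ is at most $3\delta$. By Markov's inequality, some outcome lies in $O_k$ and within $6\delta$ of $(a,p)$. Since $\delta$ can be arbitrarily small, $O_k$ is dense. ∎

**Proof of Theorem 4.2.** Let the $A_i$ list all nonempty label sets, with $A_1\neq[c]$, and let $B_i=[c]$. Then $\mathcal T_u$ is the space of all targets, with a metric equivalent to $d$. Apply Lemma A.1 and note that $d(y,h_{\rm all})=1-\kappa/c$. ∎

**Proof of necessity.** We first show that the learner in Lemma A.1 fails on some problem with target $A_a$.

For each $k$, consider the pairs in $\mathcal T$ for which some $\lambda>0$ satisfies

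$$
\mu\Big(\min_{j\in A_{a(x)}}p_j(x)\le\lambda\Big)<1/k .
$$

This set is open, because nearby pairs satisfy the inequality with $\lambda/2$. It is dense, because $p$ can be mixed with the uniform distribution on $A_a$. So the pairs for which $p$ satisfies (1) with target $A_a$ contain a dense $G_\delta$ set.

The set $\{\mu(a=1)>0\}$ is open and nonempty. Lemma A.1 therefore gives a problem $(\mu,A_a,p)$ with

$$
\limsup_n\mathbb E\mathcal R(\hat h_n)\ge d(A_a,B_a)>0.
$$

In the full case we choose this problem in $\mathcal T_u$, so that $\tau\ge1/c$. The step problems in the hypothesis of the lemma all have $\tau>0$.

It remains to embed these problems into an arbitrary class with a mask. Delete repeated pairs $(A_i,B_i)$. Let $\mathcal X_0$ be the Borel set of $x$ such that every $(h_m(x),g_m(x))$ is one of these pairs. Reading off the indices gives a Borel surjection $\Phi:\mathcal X_0\to[r]^{\mathbb N}$.

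By the Jankov–von Neumann theorem, a Borel surjection between standard Borel spaces has a universally measurable right inverse (Kechris, 1995, Theorem 18.1). Enumerate the step functions $[0,1)\to[r]$ as $a_1,a_2,\dots$. Composing with the right inverse and modifying on a null set gives a Borel map $\iota:[0,1)\to\mathcal X_0$ with

$$
h_m\circ\iota=A_{a_m},\qquad g_m\circ\iota=B_{a_m}\qquad\text{a.e., for all }m.
$$

The binary digits of $u$ are encoded among the values $a_m(u)$. Hence some Borel map $\rho:\mathcal X\to[0,1)$ satisfies $\rho(\iota(u))=u$ almost everywhere.

Send a problem $(\mu,y,p)$ on $[0,1)$ to $(\iota_*\mu,\,y\circ\rho,\,p\circ\rho)$. This preserves $\tau$. The new problem is realizable when $y=A_a$ or $y=B_a$, since step functions are dense. A learner on $\mathcal X$ induces a learner on $[0,1)$ with the same risks: feed it $(\iota(u_i),\gamma_i)$ and compose its output with $\iota$. This proves $3\Rightarrow1$ in both theorems. ∎

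### A.2. From Pseudo-Labels to Classifiers

Let $\mu_n$ be the empirical distribution of the instances. The *histogram* of $z_1,\dots,z_n\in[0,1]$ averages these numbers within each cell of $\mathcal P_m$, and is zero on empty cells.

**Lemma A.2.** *Let $(x_i,z_i)$ be i.i.d., with $f=\mathbb E[z\mid x]$, $\bar f=\mathbb E[f\mid\mathcal P_m]$ and histogram $\hat f$. Almost surely, in both $L^1(\mu)$ and $L^1(\mu_n)$,*

$$
\|\hat f-\bar f\|=O(n^{-1/12}),\qquad\|\hat f-f\|\to0 .
$$

*Proof.* Consider the functions $\mathbf 1_Q$ and $z\mathbf 1_Q$ for $Q\in\mathcal P_m$, together with $|f-\bar f|$. By Hoeffding's inequality and Borel–Cantelli, their empirical and true means eventually all differ by at most $n^{-1/3}$. On each cell, $\mu_n(Q)|\hat f-\bar f|$ and $\mu(Q)|\hat f-\bar f|$ are then at most $3n^{-1/3}$. Sum over the cells. Finally, $\bar f\to f$ in $L^1(\mu)$ by martingale convergence. ∎

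Suppose a generator recovers the labels. The histograms of $\mathbf 1(j\in l_i)$ and $\mathbf 1(j\in y(x_i))$ differ by $o(1)$ in $L^1(\mu_n)$. Their distance in $L^1(\mu)$ is eventually at most $mn^{-1/3}$ larger. By Lemma A.2, the first histogram converges to $\mathbf 1(j\in y(\cdot))$ in $L^1(\mu)$.

Thresholding at $1/2$ at most doubles the $L^1$ distance to an indicator. Cellwise majority vote therefore has risk tending to zero almost surely. This proves $2\Rightarrow3$ in both theorems.

From now on, $\hat p_j$ denotes the histogram of $\mathbf 1(\gamma_i=j)$.

### A.3. Limits of Sample Labelings

Say that label sets $(C_1,\dots,C_\ell)$ are *realized* at $(x_1,\dots,x_\ell)$ if some $h\in\mathcal H_0$ has $h(x_i)=C_i$ for all $i$. This is a Borel condition. On a realizable problem,

$$
(y(x_1),\dots,y(x_\ell))\text{ is realized almost surely}. \tag{4}
$$

Indeed, by separability the failure probability is at most $\ell\mu(h\ne y)$ for every $h\in\mathcal H$.

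We need a compactness lemma for more general labelings. Let $\Sigma$ be a finite alphabet. A *pattern family* specifies, for every $\ell$ and $\mathbf s\in\Sigma^\ell$, a Borel set $R_{\mathbf s}\subseteq\mathcal X^\ell$ of tuples at which $\mathbf s$ is *allowed*. We require that deleting or permuting coordinates preserves being allowed.

A Borel probability kernel $w=(w_s(x))_{s\in\Sigma}$ is *allowed* if, for every $\ell$ and $\mu^\ell$-almost every tuple, each pattern with $w_{s_i}(x_i)>0$ for all $i$ is allowed at that tuple.

Let $\mathfrak A$ be the countable algebra of finite unions of partition cells.

**Lemma A.3.** *Fix a problem and a pattern family. Almost surely, the following holds. Given any allowed patterns $(s_1^{(n)},\dots,s_n^{(n)})$ at $(x_1,\dots,x_n)$ for infinitely many $n$, there are a subsequence and an allowed kernel $w$ such that*

$$
\frac1n\sum_if(x_i)\mathbf 1(s_i^{(n)}=s)\to\int fw_s\,d\mu\qquad(s\in\Sigma). \tag{5}
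$$

*Here $f$ may be any $p_j$, or the indicator of a set in $\mathfrak A$ or of a level set of $y$.*

*Proof.* The strong law for U-statistics (Hoeffding, 1961) implies that $\int\varphi\,d\mu_n^\ell\to\int\varphi\,d\mu^\ell$ almost surely for each bounded Borel $\varphi$. Work on the event where this holds for the following countably many functions:

- indicators of sets in $\mathfrak A$;
- $|f-f'|$, with $f$ as in the statement and $f'$ a rational $\mathfrak A$-simple function;
- indicators of $R_{\mathbf s}\triangle S$, with $S$ a finite union of products of sets in $\mathfrak A$.

Put $\nu_{n,s}=\frac1n\sum_i\mathbf 1(s_i^{(n)}=s)\delta_{x_i}$, so that $\sum_s\nu_{n,s}=\mu_n$. Pass to a subsequence along which $\nu_{n,s}(Q)$ converges for all $s$ and all $Q\in\mathfrak A$. Each limit is additive and bounded by $\mu$, so it extends to a measure $w_s\,d\mu$, and $\sum_sw_s=1$. Approximating $f$ by simple functions gives (5).

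Fix $\mathbf s\in\Sigma^\ell$. The product measures $\bigotimes_i\nu_{n,s_i}$ converge on every set $S$ as above, and they are bounded by $\mu_n^\ell$. Since $\mu^\ell(R_{\mathbf s}\triangle S)$ can be made arbitrarily small,

$$
\Big(\bigotimes_i\nu_{n,s_i}\Big)(R_{\mathbf s}^c)\to\int_{R_{\mathbf s}^c}\prod_iw_{s_i}(x_i)\,d\mu^\ell .
$$

Only tuples with a repeated sample index contribute to the left side, which is therefore at most $\ell^2/n$. The integral is zero, so $w$ is allowed. ∎

**Lemma A.4.** *Let (2) hold and let $\mu(E)>0$. Suppose that for every $\ell$, every $\omega\in[r]^\ell$ and almost every tuple in $E^\ell$, both $(A_{\omega_i})_i$ and $(B_{\omega_i})_i$ are realized. Then these sets form a mask.*

*Proof.* Fix a Polish topology that generates the Borel sets. We construct compact sets $K_\omega\subseteq E$ of positive measure, indexed by finite words over $[r]$. Inner regularity provides one for the empty word.

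Suppose they are defined for words of length $m-1$. The product $\prod_{\omega\in[r]^{m-1}}\prod_{i\in[r]}K_\omega$ has positive measure. By hypothesis, it is covered up to a null set by the countably many boxes

$$
\prod_{\omega\in[r]^{m-1}}\ \prod_{i\in[r]}\big(K_\omega\cap\{h=A_i,\ g=B_i\}\big),\qquad h,g\in\mathcal H_0 .
$$

One of these boxes has positive measure, and then so does each of its sides. Let $(h_m,g_m)$ be the corresponding pair. Let $K_{\omega i}$ be a compact subset of positive measure of the side indexed by $(\omega,i)$.

Along any infinite word the compact sets are nested and nonempty. A point in their intersection satisfies Definition 3.1. ∎

### A.4. Proof of Sufficiency in Theorem 4.1

Suppose there is no full mask. Fix a realizable problem with $\tau>0$, and let $k^*=\lceil1/\tau\rceil$. The variable

$$
\mathbf 1_Q(x)\big(\mathbf 1(j\in y(x))-k^*\mathbf 1(\gamma=j)\big)
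$$

has nonpositive mean and lies in an interval of length $k^*$. So $y$ violates (3) for $k=k^*$ with probability at most $cm\exp(-2n^{1/3}/(k^*)^2)$, which is summable in $n$. Together with (4), this shows that Algorithm 1 almost surely selects some $k\le k^*$ for all large $n$.

Apply Lemma A.3 to the family of realized patterns of nonempty label sets. Work also on the probability-one event where $P_n(x\in Q,\gamma=j)\to\int_Qp_j\,d\mu$ for all $Q\in\mathfrak A$ and all $j$. Every subsequence of the pseudo-labelings has a further subsequence with an allowed limit $w$.

Fix $Q\in\mathfrak A$. Use $\gamma_i\in l_i$, and sum (3) over the cells contained in $Q$. The total slack is at most $mn^{-1/3}\to0$, so

$$
\int_Qp_j\,d\mu\ \le\ \int_Q\sum_{A\ni j}w_A\,d\mu\ \le\ k^*\int_Qp_j\,d\mu .
$$

Since $\mathfrak A$ is a generating algebra, the integrands satisfy the same inequalities almost everywhere. By (1),

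$$
\bigcup\{A:w_A(x)>0\}=y(x)\qquad\text{a.e.} \tag{6}
$$

Suppose the support of $w(x)$ has at least two members on a set of positive measure. Then it equals one family $\{A_1,\dots,A_r\}$, with $r\ge2$, on a set $E$ of positive measure. Let $U$ be the union of this family, and order it so that $A_1\ne U$.

Because $w$ is allowed, all patterns of the $A_i$ are realized at almost every tuple from $E$. By (4) and (6), so is the constant pattern $U$. Lemma A.4 gives a full mask, a contradiction.

Thus $w(x)$ is almost everywhere a point mass, located at $y(x)$ by (6). By (5), the fraction of indices with $l_i=y(x_i)$ tends to one along the further subsequence. The initial subsequence was arbitrary, so the generator recovers the labels. ∎

### A.5. Proof of Proposition 5.1

**(i)** Predict $j$ when $\hat p_j\ge\tau_0/2$. An error forces $|\hat p_j-p_j|\ge\tau_0/2$, so Lemma A.2 gives consistency.

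**(ii)** Let $\hat\kappa_n\to\kappa$, with $\hat\kappa_n$ clipped to $[0,c]$. Let $S$ consist of the $\lfloor n\hat\kappa_n\rfloor$ pairs $(i,j)$ with the largest values of $\hat p_j(x_i)$. Let $Y=\{(i,j):j\in y(x_i)\}$.

Almost surely $|S|=|Y|+o(n)$, and hence $\sum_S\hat p_j(x_i)\ge\sum_Y\hat p_j(x_i)-o(n)$. Lemma A.2 allows us to replace $\hat p$ by $p$. Since $p$ vanishes outside $Y$, we get $\sum_{Y\setminus S}p_j(x_i)=o(n)$. Thus for each rational $\lambda>0$,

$$
\limsup_n\frac{|Y\setminus S|}n\le\sum_j\mu(0<p_j<\lambda).
$$

Letting $\lambda\downarrow0$ gives $|Y\setminus S|=o(n)$, and then $|S\setminus Y|=o(n)$. So the sets $l_i=\{j:(i,j)\in S\}\cup\{\gamma_i\}$ recover the labels. Appendix A.2 turns them into a consistent classifier.

**(iii)** Write $\|v\|^2=\int\sum_jv_j^2\,d\mu$ and $\bar p=\mathbb E[p\mid\mathcal P_m]$. Let $s_n$ be the fraction of doubly annotated examples whose two labels agree, and let $t_n=\frac1n\sum_{i,j}\hat p_j(x_i)^2$. Chebyshev's inequality and the estimates in the proof of Lemma A.2 give

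$$
s_n=\|p\|^2+O_P(k_n^{-1/2}),\qquad t_n=\|\bar p\|^2+O_P(n^{-1/12}).
$$

By orthogonality, $\|\hat p-p\|^2=\|\hat p-\bar p\|^2+\|p\|^2-\|\bar p\|^2$. Hence the observable quantity

$$
e_n=|s_n-t_n|+k_n^{-1/4}+n^{-1/24}
$$

tends to zero in probability, and $\|\hat p-p\|^2\le e_n$ with probability tending to one.

Predict $j$ when $\hat p_j>e_n^{1/4}$. On that event, Markov's inequality gives

$$
c\,\mathcal R(\hat h_n)\le e_n^{1/2}+\sum_j\mu\big(0<p_j\le2e_n^{1/4}\big).
$$

The right side tends to zero in probability. Since the risk is bounded, the learner is consistent. ∎

### A.6. Proof of Sufficiency in Theorem 4.3

Suppose there is no mask, and fix a realizable problem. By Proposition 5.1(ii), it suffices to estimate $\kappa$ with almost sure convergence. Histograms give lower bounds on $\kappa$. The main task is to certify upper bounds.

**Chains.** A *chain of length $T$* is a sequence $(\mathcal F^t,M^t)_{t\le T}$, where $\mathcal F^t$ is a family of nonempty label sets and $M^t\in\mathcal F^t$ is a marked member. Write $U^t=\bigcup\mathcal F^t$. We require the following.

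- For even $t$: $U^t\subseteq U^{t-1}$.
- For odd $t\ge3$: $M^t\subseteq M^{t-1}$, and each member of $\mathcal F^t$ is contained in a member of $\mathcal F^{t-1}$.

In particular, $U^1\supseteq U^2\supseteq\cdots$. The chains of length $T$ form a finite alphabet.

Declare a pattern of chains allowed at $(x_1,\dots,x_\ell)$ if, for each $t$, every choice of sets $C_i\in\mathcal F_i^t$, $i\le\ell$, is realized. This defines a pattern family.

Fix rationals $\alpha<\beta$. A kernel on chains is *balanced* if $\mathbb E|M^t|\le\alpha$ for odd $t$ and $\mathbb E|M^t|\ge\beta$ for even $t$. Here $x\sim\mu$ and the chain is drawn from $w(x)$. A pattern on the sample is balanced if its empirical means satisfy these bounds up to $n^{-1/4}$.

Let $\mathsf C_T$ be the statement that some allowed balanced kernel on chains of length $T$ satisfies, almost surely,

$$
y(x)\subseteq U^T\ \text{ if }T\text{ is odd},\qquad y(x)\subseteq M^T\ \text{ if }T\text{ is even}.
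$$

**Lemma A.5.** *If $\kappa\le\alpha$, there is an odd $T$ for which $\mathsf C_T$ holds and $\mathsf C_{T+1}$ fails. If $\kappa\ge\beta$, there is no such $T$.*

*Proof.* Consider appending $(\{y(x)\},y(x))$ to a chain. The new family meets the realization requirement by (4). If $\kappa\ge\beta$, appending shows that $\mathsf C_T\Rightarrow\mathsf C_{T+1}$ for odd $T$. This proves the second claim.

If $\kappa\le\alpha$, the same construction shows that $\mathsf C_1$ holds and that $\mathsf C_T\Rightarrow\mathsf C_{T+1}$ for even $T$. The first failing index, if there is one, is therefore even. It remains to show that some index fails.

Let $w$ witness $\mathsf C_{2L+1}$, and let $t\le2L$ be even. We claim that almost surely

$$
M^{t+1}\ne M^t\ \Longrightarrow\ U^{t+1}\ne U^t. \tag{7}
$$

Otherwise, one chain violating (7) has positive weight on a set $E$ of positive measure. List its family $\mathcal F^{t+1}$ as $A_1,\dots,A_r$, with $A_1=M^{t+1}$. Put $B_1=M^t$, and for $i>1$ choose $B_i\in\mathcal F^t$ containing $A_i$. Since $U^t=U^{t+1}$, these sets satisfy (2). Since $w$ is allowed, Lemma A.4 applies on $E$ and yields a mask. This contradiction proves (7).

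Balance gives $\Pr(M^{t+1}\ne M^t)\ge(\beta-\alpha)/c$. By (7), $\mathbb E|U^t|$ drops by at least $(\beta-\alpha)/c$ at each of $L$ steps, and it never increases. Hence $L\le c^2/(\beta-\alpha)$. ∎

**Testing the statements.** For odd $T$, let $G_{T,n}$ be the event that some allowed balanced pattern on the sample has $\gamma_i\in U_i^T$ for all $i$. For even $T$, let

$$
D_{T,n}=\min\ \frac1n\sum_i\sum_{j\notin M_i^T}\hat p_j(x_i),
$$

where the minimum is over allowed balanced patterns on the sample. Set $D_{T,n}=1$ if there are none.

**Lemma A.6.** *Almost surely, the following hold for all $\alpha,\beta,T$.*

*(a) Let $T$ be odd. If $\mathsf C_T$ holds, then $G_{T,n}$ occurs for all large $n$. Otherwise it occurs only finitely often.*

*(b) Let $T$ be even. If $\mathsf C_T$ holds, then $D_{T,n}\to0$. Otherwise $\liminf_nD_{T,n}>0$.*

*Proof.* There are countably many parameter choices, so fix one. By Lemma A.2, replacing $\hat p$ by $p$ changes the objective defining $D_{T,n}$ by $o(1)$, uniformly over patterns.

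Suppose $w$ witnesses $\mathsf C_T$. Independently draw a chain from $w(x_i)$ for each $i$. Almost surely every initial segment is allowed, and by Hoeffding's inequality and Borel–Cantelli all long enough segments are balanced. For odd $T$ we have $\gamma_i\in y(x_i)\subseteq U_i^T$. For even $T$ we have $\sum_{j\notin M_i^T}p_j(x_i)=0$. By Fubini's theorem, the first assertions of (a) and (b) hold for almost every sample.

For the second assertions, work on the event of Lemma A.3 and of the convergence $P_n(x\in Q,\gamma=j)\to\int_Qp_j\,d\mu$ for $Q\in\mathfrak A$.

Suppose $T$ is even and $\liminf_nD_{T,n}=0$. Lemma A.3 gives an allowed balanced kernel with $\mathbb E\sum_{j\notin M^T}p_j(x)=0$. By (1), $y(x)\subseteq M^T$ almost surely, so $\mathsf C_T$ holds.

Suppose $T$ is odd and $G_{T,n}$ occurs infinitely often. Lemma A.3 gives an allowed balanced limit $w$. Passing to the limit in $\gamma_i\in U_i^T$, as in Appendix A.4, gives

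$$
p_j(x)\le\sum_{s:\,j\in U^T(s)}w_s(x)\qquad\text{a.e.} \tag{8}
$$

Now draw a chain from $w(x)$, keep its marks, and replace each family $\mathcal F^t$ by

$$
\bar{\mathcal F}^t(x)=\bigcup_{s:\,w_s(x)>0}\mathcal F^t(s).
$$

The result is still a chain, and balance is unchanged.

The new kernel is also allowed. Fix $t$ and a choice of sets $C_i\in\bar{\mathcal F}^t(x_i)$. Each $C_i$ belongs to $\mathcal F^t(s_i)$ for some $s_i$ with $w_{s_i}(x_i)>0$. At almost every tuple all such patterns $(s_i)$ are allowed, so $(C_i)$ is realized.

Finally, (1) and (8) give $y(x)\subseteq\bigcup\bar{\mathcal F}^T(x)$. Thus $\mathsf C_T$ holds. ∎

**Estimating $\kappa$.** For $k\in\mathbb N$ define

$$
\Lambda_{k,n}=\frac1n\sum_{i,j}\min\{1,k\hat p_j(x_i)\}.
$$

By Lemma A.2, almost surely $\Lambda_{k,n}\to\Lambda_k=\int\sum_j\min\{1,kp_j\}\,d\mu$ for every $k$. By (1), $\Lambda_k\uparrow\kappa$. Fix a sample path on which these limits and Lemma A.6 hold.

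Fix $v\in\mathbb N$. Enumerate all triples $(\alpha,T,k)$ with $\alpha$ rational, $T$ odd and $k\in\mathbb N$, and use $\beta=\alpha+2^{-v}$. A triple *passes* at time $n$ if

$$
G_{T,n}\text{ occurs},\qquad D_{T+1,n}\ge1/k,\qquad \Lambda_{k,n}>\alpha-2^{-v}.
$$

Some triple passes for all large $n$. To see this, choose a rational $\alpha\in[\kappa,\kappa+2^{-v})$, take $T$ from Lemma A.5, and take $k$ large.

Conversely, suppose a triple passes infinitely often. By Lemma A.6, $\mathsf C_T$ holds and $\mathsf C_{T+1}$ fails. Lemma A.5 then gives $\kappa<\alpha+2^{-v}$. Also $\kappa\ge\Lambda_k\ge\alpha-2^{-v}$.

Let $\hat\kappa_{v,n}$ be the value of $\alpha$ in the first passing triple, or zero if none passes. Only finitely many triples precede one that eventually always passes. So for large $n$, the selected triple is one that passes infinitely often. Therefore

$$
|\hat\kappa_{v,n}-\kappa|\le2^{-v}\qquad\text{for all large }n.
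$$

Let $V_n$ be the largest $V\le n$ such that $|\hat\kappa_{v,n}-\hat\kappa_{v+1,n}|\le2^{1-v}$ for all $v<V$, and set $\hat\kappa_n=\hat\kappa_{V_n,n}$. For each fixed $v$, eventually $V_n\ge v$, and telescoping gives

$$
|\hat\kappa_n-\kappa|\le2^{2-v}+2^{-v}.
$$

Thus $\hat\kappa_n\to\kappa$ almost surely. The estimator is a Borel function of the sample and uses no knowledge of the problem. Proposition 5.1(ii) now supplies the required generator. ∎
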